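# Nearly Tight ETH Bounds for Approximating Min-max-min Robust Minimum Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the min-max-min robust minimum cut problem: given a graph with $n$ nodes and $m$ nonnegative cost scenarios, choose $k$ cuts such that every scenario has a cheap cut among them. Buchheim and Kurtz solved this problem in polynomial time for fixed $m$. We show how far the dependence on $m$ can be improved if any finite approximation ratio is accepted.

Under the Exponential Time Hypothesis (ETH), every finite ratio requires time $2^{\Omega(\sqrt{km})}$, even if $n\le m$. This holds for each fixed $k\ge2$, and also when $k\le m/2$ grows regularly with $m$. The exponent is tight up to a factor $O(\log m\log n)$: for $2\le k\le m$, time $n^{O(\sqrt{km}\log m)}$, up to a polynomial factor, suffices for ratio $8\sqrt{m/k}$ with randomization and for ratio $n^2$ without. For shortest paths, spanning trees and perfect matchings, the Strong ETH excludes time $(2-\varepsilon)^m$ already for $k=2$.

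**Keywords** Robust Optimization · $k$-Adaptability · Minimum Cut · Exponential Time Hypothesis

## 1 Introduction

Decisions in a network often have to be prepared before their costs are known. Consider a combinatorial problem

$$\min_{x\in X}\ c^\top x \tag{M}$$

with $X\subseteq\{0,1\}^E$, where $c$ is only known to belong to a list $U=\{c_1,\dots,c_m\}$ of scenarios. The classical robust counterpart [18] commits to one solution and reads

$$\min_{x\in X}\ \max_{c\in U}\ c^\top x. \tag{M$^2$}$$

A more flexible model prepares $k$ solutions and chooses among them after the scenario has been observed:

$$\min_{x^{(1)},\dots,x^{(k)}\in X}\ \max_{c\in U}\ \min_{i=1,\dots,k}\ c^\top x^{(i)}. \tag{M$^3$}$$

Algorithms and approximation guarantees for convex uncertainty sets are given in [6,19]. Hardness results are known for discrete budgeted uncertainty [13] and for the expected-value variant [7].

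For explicit scenario lists, Buchheim and Kurtz [5] reduce (M³) to (M²) by trying all partitions of $U$ into $k$ parts, and they conclude that (M³) is essentially no harder than (M²). The global minimum cut problem has a special place in their paper. It is the only problem for which they obtain an exact polynomial algorithm for fixed $m$, using a result of Armon and Zwick [4]. The running time is $k^m n^{O(m)}$ on graphs with $n$ nodes.

If $m$ is part of the input, already the min-max minimum cut problem is strongly NP-hard [1]. However, minimizing the sum of the scenarios gives ratio $m$ in polynomial time [2]. Applied to each part of each partition, this gives ratio $m$ for (M³) in time $k^m$, up to a polynomial factor. We ask how much of this exponential time is necessary. For minimum cuts with $k\ge2$, we know of no earlier algorithm with an exponent sublinear in $m$, and of no earlier lower bound that applies to all ratios.

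Our methods build on work about *hedge cuts*, where edges come in groups and a single cut should meet few groups. That problem is solvable in randomized quasi-polynomial time [12] by random contraction [17]. From Fomin et al. [11] we take the idea of handling a large group by a biased coin. The product node set with an extra root in our reduction follows Jaffke et al. [16]. Forcing non-constant solutions to encode truth assignments is in the spirit of hardness proofs for surjective constraint satisfaction [9,20,21].

In Section 3, we show that two cuts already make every finite ratio NP-hard. Under ETH, we prove the lower bound $2^{\Omega(\sqrt{km})}$ for fixed or regularly growing $k$ with $2\le k\le m/2$. We also show that, under the Strong ETH, the enumeration in [5] has the optimal base for two paths, trees or perfect matchings. In Section 4, we give an algorithm for cuts which avoids this enumeration. In Section 5, we conclude that the exponent $\sqrt{km}$ is correct up to a factor $O(\log m\log n)$.

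## 2 Preliminaries

Let $G=(V,E)$ be an undirected graph with $n\ge2$ nodes. All costs are nonnegative and rational. By adding edges of cost zero, we may assume that $G$ is complete. For $S\subseteq V$, let $\delta(S)$ be the set of edges leaving $S$, and let $c_j(S)$ be its cost in scenario $j$. For the minimum cut problem, the optimal value of (M³) is

$$\mathrm{opt}=\min_{\emptyset\ne S_1,\dots,S_k\subsetneq V}\ \max_{j=1,\dots,m}\ \min_{i=1,\dots,k}\ c_j(S_i).$$

Scenarios may be repeated. We identify a scenario with costs in $\{0,1\}$ with its set of edges of cost one. The notation $O^*$ hides factors polynomial in the encoding length.

An algorithm has a *finite ratio* if it returns a solution of value at most $\alpha\cdot\mathrm{opt}$, where $\alpha<\infty$ may depend on the instance. Such an algorithm decides whether $\mathrm{opt}=0$. For $k=1$ this is a connectivity test, but for $k=2$ it is not.

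*Example 1* Let $V=\{1,2,3\}$, and take the two scenarios consisting of the single edges $\{1,2\}$ and $\{2,3\}$. Their union is connected, so (M²) has value 1. The sets $S_1=\{1\}$ and $S_2=\{3\}$ have value 0 in (M³). □

The next example indicates where a square root comes from.

*Example 2* Suppose that in each scenario, fewer than $n/\sqrt m$ nodes are incident to an edge of positive cost. Choose nodes $u_1,u_2$ independently and uniformly. The expected number of scenarios in which both $\{u_1\}$ and $\{u_2\}$ have positive cost is less than one. Hence $\mathrm{opt}=0$ for $k=2$. □

We use two standard hypotheses [14,15]. By the Sparsification Lemma, ETH implies that, for some $\sigma>0$, satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $O(2^{\sigma N})$. The Strong ETH (SETH) states that for every $\varepsilon>0$ there is a $\kappa$ such that satisfiability of $\kappa$-CNF formulas with $N$ variables cannot be decided in time $O(2^{(1-\varepsilon)N})$. Our reductions are deterministic, so the bounds extend to randomized algorithms under the randomized versions of these hypotheses.

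## 3 Complexity

A reduction to global cuts has to rule out unintended cuts, such as those around single nodes. We do this by letting two cuts check each other.

Let $\Lambda$ be the set of literals over some Boolean variables, one of which is a distinguished variable $\tau$. A *labeling* is a map $x:\Lambda\to\{0,1\}$ which satisfies $x(\bar\tau)=0$ and is not identically zero. It is an *assignment* if $x(\bar a)=1-x(a)$ for all $a\in\Lambda$. In that case $x(\tau)=1$.

**Lemma 1** *Two labelings $x,y$ satisfy*

$$x(a)=x(b)\quad\text{or}\quad y(a)=y(\bar b) \tag{1}$$

*for all $a,b\in\Lambda$ if and only if $x=y$ and $x$ is an assignment.*

*Proof* If $x=y$ is an assignment, then (1) clearly holds. Conversely, assume (1), and suppose that $x(a)=x(\bar a)$ for some $a$.

For every $b$ with $x(b)\ne x(a)$, condition (1) for $(b,\bar a)$ gives $y(b)=y(a)$. Fix one such $b$, which exists since $x$ is not constant. For every $a'$ with $x(a')=x(a)$, condition (1) for $(a',b)$ and $(a,b)$ gives $y(a')=y(\bar b)=y(a)$. Thus $y$ is constant, a contradiction. Hence $x$ is an assignment.

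Now $x(a)=x(b)$ implies $x(a)\ne x(\bar b)$, and so $y(a)=y(b)$. Therefore $y$ is constant on $x^{-1}(0)$ and on $x^{-1}(1)$. It is zero on the first set, which contains $\bar\tau$, so it is one on the second. □

The following reduction has three parameters. We will use $s$ to exploit many cuts, $q$ to exploit many scenarios, and $\ell$ to exploit large graphs.

**Theorem 1** *Let $k,s,\ell,q$ be positive integers with $k\ge2s$, and let $\varphi$ be a 3-CNF formula with at most $s\ell q$ clauses. We can construct an instance of (M³) for the minimum cut problem with $k$ cuts, costs in $\{0,1\}$, and*

$$n\le k+2s(9q)^\ell,\qquad m\le k+85s\ell q^2,$$

*such that $\mathrm{opt}=0$ if and only if $\varphi$ is satisfiable. The construction takes time polynomial in these two bounds.*

*Proof* We first translate $\varphi$ into constraints on labelings, and then translate these constraints into scenarios.

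*The constraints.* By repetition, we may assume that $\varphi$ has exactly $s\ell q$ clauses with exactly three literals each. Replace each occurrence of a variable by its own copy of that variable, and divide the clauses into $s\ell$ groups of size $q$.

The variables of group $g$ are its $3q$ copies, one auxiliary variable per clause, and a distinguished variable $\tau_g$. Let $\Lambda_g$ be the corresponding set of $8q+2$ literals. We ask for labelings $x_g,y_g$ of each $\Lambda_g$ satisfying the following constraints.

(a) For each group $g$, the pair $x_g,y_g$ satisfies (1) for all literals $a,b$ of different variables. For $b\in\{a,\bar a\}$, condition (1) holds automatically.

(b) For each clause $a_1\vee a_2\vee a_3$ in group $g$, with auxiliary variable $z$,

$$\begin{aligned}x_g(a_1)=x_g(\tau_g)\quad&\text{or}\quad y_g(z)=y_g(a_2),\\ x_g(a_3)=x_g(\tau_g)\quad&\text{or}\quad y_g(z)=y_g(\tau_g).\end{aligned}$$

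(c) Order the copies of each original variable cyclically. If a copy $z$ in group $g$ is followed by a copy $z'$ in group $h$, then

$$x_g(z)=x_g(\bar\tau_g)\quad\text{or}\quad y_h(z')=y_h(\tau_h).$$

By Lemma 1, (a) says that $x_g=y_g$ is an assignment. Then (c) consists of the implications $z\Rightarrow z'$, so it says that all copies of a variable agree. The constraints (b) become $a_1\vee(z=a_2)$ and $a_3\vee z$. If $a_1$ or $a_2$ is true, they hold with $z=1$. If only $a_3$ is true, they hold with $z=0$. If all three literals are false, they are contradictory.

The system is therefore solvable if and only if $\varphi$ is satisfiable. It has $s\ell\,((8q+2)8q+2q+3q)\le85s\ell q^2$ constraints, each of the form

$$x_g(a)=x_g(b)\quad\text{or}\quad y_h(a')=y_h(b') \tag{2}$$

with $a\ne b$ and $a'\ne b'$.

*The graph.* Divide the groups into batches $B_1,\dots,B_s$ of size $\ell$. For $\beta=1,\dots,s$, let $W_\beta$ and $W_{s+\beta}$ be disjoint copies of

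$$\prod_{g\in B_\beta}\big(\Lambda_g\setminus\{\bar\tau_g\}\big).$$

For $2s<i\le k$, let $W_i$ consist of a single node. The node set $V$ is the disjoint union of $W_1,\dots,W_k$ and a root $r$.

Let $u\in W_i$ be a tuple with a coordinate $g$, and let $a\in\Lambda_g$. If $a\ne\bar\tau_g$, we write $u[g,a]$ for the node of $W_i$ obtained by changing coordinate $g$ to $a$. We put $u[g,\bar\tau_g]:=r$.

*The scenarios.* Let $F_i$ be the set of all edges between $r$ and $W_i$. For $i=1,\dots,k$, introduce the scenario $D_i:=\bigcup_{i'\ne i}F_{i'}$. For each constraint (2), with $g\in B_\beta$ and $h\in B_{\beta'}$, introduce the scenario

$$\begin{aligned}H:={}&\big\{\{u[g,a],u[g,b]\}:u\in W_\beta\big\}\\ &\cup\big\{\{u[h,a'],u[h,b']\}:u\in W_{s+\beta'}\big\}\ \cup\bigcup_{i\notin\{\beta,\,s+\beta'\}}F_i.\end{aligned}$$

The bounds on $n$ and $m$ follow.

*From labelings to cuts.* Given a solution of the system, put

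$$S_\beta:=\{u\in W_\beta: x_g(u_g)=1\text{ for all }g\in B_\beta\}.$$

Define $S_{s+\beta}\subseteq W_{s+\beta}$ in the same way from the $y_g$, and put $S_i:=W_i$ for $i>2s$. These sets are nonempty, and $S_i$ has cost zero in $D_i$.

Consider the scenario $H$ of a constraint (2), and assume that $x_g(a)=x_g(b)$. For $u\in W_\beta$, the node $u[g,a]$ lies in $S_\beta$ exactly when $x_g(a)=1$ and all other coordinates of $u$ have label one. This also holds for $a=\bar\tau_g$, since $r\notin S_\beta$. Hence $S_\beta$ does not separate $u[g,a]$ from $u[g,b]$. The remaining edges of $H$ have no endpoint in $W_\beta$, so $S_\beta$ has cost zero in $H$. If instead $y_h(a')=y_h(b')$, the same argument applies to $S_{s+\beta'}$. Thus $\mathrm{opt}=0$.

*From cuts to labelings.* Let $S_1,\dots,S_k$ have value zero. By taking complements, we may assume that none of these sets contains $r$. A set of cost zero in $D_i$ is then contained in $W_i$. Since the $W_i$ are disjoint, the $k$ scenarios $D_i$ need $k$ different sets. After renumbering, $\emptyset\ne S_i\subseteq W_i$ for all $i$.

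Choose $u^i\in S_i$. For $g\in B_\beta$ and $a\in\Lambda_g$, define

$$x_g(a)=1\iff u^\beta[g,a]\in S_\beta,\qquad y_g(a)=1\iff u^{s+\beta}[g,a]\in S_{s+\beta}.$$

These maps are zero at $\bar\tau_g$ and one at the $g$-th coordinate of the chosen node, so they are labelings.

In the scenario $H$ of a constraint (2), each $S_i$ with $i\notin\{\beta,s+\beta'\}$ cuts an edge of $F_i$. Hence $S_\beta$ or $S_{s+\beta'}$ has cost zero. The first case gives $x_g(a)=x_g(b)$, and the second gives $y_h(a')=y_h(b')$. So all constraints hold. □

**Corollary 1** *For every fixed $k\ge2$, it is NP-hard to approximate (M³) for the minimum cut problem within any finite ratio.*

*Proof* Apply Theorem 1 with $s=\ell=1$ and with $q$ equal to the number of clauses. □

Zero costs are only a convenience here. If the costs 0 and 1 are replaced by 1 and a large number $M$, the optimal value is either at most $n^2$ or at least $M$.

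Call an integer function $k(m)$ *regular* if it is computable in time polynomial in $m$ and satisfies $2\le k(m)\le m/2$ and $k(m+1)\le2k(m)$ for all large $m$. Examples are all constants $k\ge2$, the functions $\lceil m^a\rceil$ for rational $0<a<1$, and $\lfloor m/2\rfloor$. The following is our main lower bound.

**Corollary 2** *Assume ETH. There is a constant $\gamma>0$ such that, for every regular $k=k(m)$, no algorithm approximates (M³) for the minimum cut problem within a finite ratio in time $O^*(2^{\gamma\sqrt{km}})$. This holds even for $n\le m$ and costs in $\{0,1\}$.*

*Proof* For large $m$, put

$$\ell=1,\qquad s=\min\{\lfloor k/2\rfloor,\lfloor m/170\rfloor\},\qquad q=\big\lfloor\sqrt{m/(170s)}\big\rfloor\ge1.$$

Then $s\ge\min\{k/3,m/340\}\ge k/170$, and hence

$$sq\ge\tfrac12\sqrt{sm/170}\ge\sqrt{km}/340.$$

The instance of Theorem 1 has at most $k+85sq^2\le m$ scenarios and at most $k+18sq\le m$ nodes. We repeat scenarios until there are exactly $m$.

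Given a formula with a large number $N$ of clauses, choose the smallest $m$ with $\sqrt{k(m)m}\ge340N$. Then $N\le sq$ and $m=O(N^2)$. By regularity, $\sqrt{k(m)m}$ at most doubles when $m$ increases by one, so $\sqrt{km}\le680N$. The assumed algorithm would decide satisfiability in time $2^{680\gamma N}N^{O(1)}$. This contradicts ETH if $\gamma<\sigma/680$. □

If the dependence on the graph must remain a fixed polynomial, the factor $k^m$ can be improved only in its base.

**Corollary 3** *Assume ETH and fix $k\ge2$. No algorithm approximates (M³) for the minimum cut problem within a finite ratio in time $O^*(2^{o(m)})$.*

*Proof* For a formula with $N$ clauses, apply Theorem 1 with $s=1$, a constant $q$, and $\ell=\lceil N/q\rceil$. Then $m=O(N)$ and $n=O((9q)^{N/q})$. The construction and the assumed algorithm together take time $2^{o(N)}(9q)^{CN/q}$, where $C$ does not depend on $q$. Choosing $q$ with $C\log_2(9q)/q<\sigma$ contradicts ETH. □

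The graphs in Corollary 3 are exponentially large in $m$. For the other three graph problems studied in [5], instances of polynomial size already require essentially the full enumeration. The proof uses the standard encoding of groups of variables by sets of equal size; see, e.g., [10].

**Theorem 2** *Assume SETH, and let $k=2$ and $0<\varepsilon<1$. For the shortest path, minimum spanning tree and bipartite perfect matching problems, no algorithm approximates (M³) within a finite ratio in time $O^*((2-\varepsilon)^m)$.*

*Proof* Write $2-\varepsilon=2^{1-3\theta}$. Choose an even $b$ such that $a:=\lfloor\log_2\binom b{b/2}\rfloor\ge(1-\theta)b$. Divide the $N$ variables of a $\kappa$-CNF formula into $\lceil N/a\rceil$ groups of size at most $a$. Give each group its own block of $b$ scenarios, and encode its assignments by distinct subsets of that block of size $b/2$. Add two further scenarios $d_1,d_2$.

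For each clause, create a bundle of items. Each assignment to the groups meeting the clause that satisfies the clause contributes two items:

- The first costs one in $d_1$ and in the code sets of this assignment.
- The second costs one in $d_2$ and in the complements of these code sets within their blocks.

All other costs are zero. A *selection* takes one item from each bundle. Two selections have value zero exactly when no scenario charges both. A satisfying assignment yields such a pair, one selection of each kind.

Conversely, take a pair of value zero. Because of $d_1$ and $d_2$, one selection uses only items of the first kind, and the other only items of the second kind. In each block whose group meets a clause, at least $b/2$ scenarios charge the second selection. Hence all code sets used by the first selection in that block coincide. They define a satisfying assignment.

Represent a bundle by two terminals, joined by one path of length three per item, with the costs of the item on the first edge. In the disjoint union of the bundles, the perfect matchings correspond to the selections. If the bundles are connected in series, so do the paths between the two ends. Every spanning tree of the series graph contains such a path, and every such path extends to a spanning tree by edges of cost zero.

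For fixed $\kappa$, these instances have size polynomial in $N$, and $m=b\lceil N/a\rceil+2$. Thus $(2-\varepsilon)^m=O(2^{(1-2\theta)N})$. As $\theta$ does not depend on $\kappa$, this contradicts SETH. □

## 4 Subexponential Algorithms

We now return to minimum cuts and show that Corollary 2 is nearly tight. The idea is to guess the responsible cut for only a few scenarios. The others can then be served by single nodes of contracted graphs.

Let $2\le k\le m$, let $v\ge0$ be a target value, and let $\rho\ge4$. Put $\lambda:=4\lceil\sqrt{m/k}\,\rceil$. For each cut $i$ we maintain a partition $P_i$ of $V$. For each scenario $j$ we maintain a nonempty list $L_j\subseteq\{1,\dots,k\}$ of cuts that may still serve it.

A class $A\in P_i$ is *heavy* for $j$ if $c_j(A)>\rho v$. Let $p_{ij}$ be the fraction of the classes of $P_i$ that are heavy for $j$. We measure the load of cut $i$ by

$$d_i:=|\{j:L_j=\{i\}\}|,\qquad w_i:=\sum_{j:\ i\in L_j,\ |L_j|\ge2}2^{-|L_j|}.$$

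A pair $(i,j)$ with $i\in L_j$ is *critical* if $p_{ij}>1/t_{ij}$, where

$$t_{ij}:=\begin{cases}8d_i&\text{if }L_j=\{i\},\\ \lambda+64w_i/\lambda&\text{otherwise.}\end{cases}$$

To *contract* $(i,j)$, every class $A\in P_i$ that is heavy for $j$ picks one edge of $\delta(A)$, with probability proportional to its cost in scenario $j$. The classes of $P_i$ are then merged along all picked edges. Each heavy class is merged with another class, so $|P_i|$ is multiplied by at most $1-p_{ij}/2$.

---

**Algorithm 1** Contraction algorithm for Problem (M³)

---

**Input:** $G$, $U=\{c_1,\dots,c_m\}$, $2\le k\le m$, $v\ge0$, $\rho\ge4$

**Output:** $k$ cuts of value at most $\rho v$, or failure

1: let each $P_i$ consist of all singletons, and let each $L_j:=\{1,\dots,k\}$

2: **while** there is a critical pair **do**

3: &emsp; let $(i,j)$ be the lexicographically first critical pair

4: &emsp; **if** $|L_j|\ge2$ **then** set $L_j:=\{i\}$ with probability $1/(km)$, and $L_j:=L_j\setminus\{i\}$ otherwise

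5: &emsp; **if** $L_j=\{i\}$ **then** contract $(i,j)$

6: **end while**

7: **if** some $P_i$ has only one class **then return** failure

8: **return** the best tuple $(A_1,\dots,A_k)\in P_1\times\dots\times P_k$

---

Each iteration shrinks a list or reduces the number of classes of a partition. Hence there are at most $km+kn$ iterations, and one run takes time $O^*(n^k)$.

To bound the value of the output, we use the Lovász Local Lemma [3, Lemma 5.1.1]. Suppose that each event $E_j$ is mutually independent of the events $E_{j'}$ with $j'\notin N(j)\cup\{j\}$. If there are numbers $\xi_j\in[0,1)$ with

$$\Pr(E_j)\le\xi_j\prod_{j'\in N(j)}(1-\xi_{j'})\quad\text{for all }j,$$

then with positive probability none of the events occurs.

**Lemma 2** *If no pair is critical, there are classes $A_i\in P_i$ such that $\min_i c_j(A_i)\le\rho v$ for all $j$.*

*Proof* Choose the $A_i\in P_i$ independently and uniformly. Let $E_j$ be the event that $A_i$ is heavy for $j$ for every $i\in L_j$. We can take $N(j)=\{j'\ne j:L_{j'}\cap L_j\ne\emptyset\}$. Put

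$$\xi_j:=\prod_{i\in L_j}2p_{ij}=2^{|L_j|}\Pr(E_j).$$

Fix $i$. Each $j$ with $L_j=\{i\}$ has $\xi_j\le1/(4d_i)$, so these numbers sum to at most $1/4$.

Now let $i\in L_j$ and $|L_j|\ge2$. Every $i'\in L_j$ satisfies $2p_{i'j}\le2/\lambda\le1/2$, and therefore

$$\xi_j\le\frac2{\lambda+64w_i/\lambda}\cdot\frac2\lambda\cdot2^{-(|L_j|-2)}=\frac{16\cdot2^{-|L_j|}}{\lambda^2+64w_i}.$$

By the definition of $w_i$, these numbers also sum to at most $1/4$.

Thus $\sum_{j:\,i\in L_j}\xi_j\le1/2$ for each $i$. In particular $\xi_j<1$, and

$$\prod_{j'\in N(j)}(1-\xi_{j'})\ \ge\ \prod_{i\in L_j}\Big(1-\sum_{j':\,i\in L_{j'}}\xi_{j'}\Big)\ \ge\ 2^{-|L_j|}.$$

The Local Lemma gives a tuple for which no $E_j$ occurs. □

Call an iteration *forced* if $L_j=\{i\}$ at its start. Otherwise, call it an *acceptance* if line 4 sets $L_j:=\{i\}$, and a *rejection* if it removes $i$. Acceptances are the unlikely steps, so their number determines the exponent.

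**Lemma 3** *Every run has at most $km$ rejections, at most $48\sqrt{km}\ln n$ acceptances, and at most $16m\ln n$ forced iterations.*

*Proof* The first bound holds because lists only shrink.

Contracting a critical pair $(i,j)$ multiplies $|P_i|$ by at most $\exp(-1/(2t_{ij}))$, where $t_{ij}$ is taken at the start of the iteration. Hence, for any $t$, the partition $P_i$ undergoes at most $2t\ln n$ contractions with $t_{ij}\le t$.

The numbers $d_i$ never decrease, and their final values sum to at most $m$. This gives at most $16m\ln n$ forced iterations.

Let $w_i^*$ be the largest value of $w_i$ during the run. We claim that $\sum_iw_i^*\le m$, although these maxima may be attained at different times. Let $\mu_{ij}$ be the smallest size of $L_j$ at any time when $i\in L_j$. Then $w_i^*\le\sum_j2^{-\mu_{ij}}$.

Fix $j$. All indices $i$ with $\mu_{ij}\le a$ belong to the first version of $L_j$ of size at most $a$, so there are at most $a$ of them. The $a$-th smallest of the numbers $\mu_{1j},\dots,\mu_{kj}$ is therefore at least $a$. It follows that

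$$\sum_i2^{-\mu_{ij}}\le\sum_{a\ge1}2^{-a}=1,$$

which proves the claim.

Since $4\sqrt{m/k}\le\lambda\le8\sqrt{m/k}$, the number of acceptances is at most

$$2\ln n\sum_{i=1}^k\Big(\lambda+\frac{64w_i^*}\lambda\Big)\le2\ln n\,\Big(k\lambda+\frac{64m}\lambda\Big)\le48\sqrt{km}\,\ln n.\qquad\square$$

**Theorem 3** *If $\mathrm{opt}\le v$, then Algorithm 1 returns $k$ cuts of value at most $\rho v$ with probability at least*

$$\tfrac14\,n^{-48\sqrt{km}\,\ln(2km)-64m/\rho}.$$

*Proof* Fix an optimal solution $S_1,\dots,S_k$. For each scenario $j$, fix an index $o(j)$ with $c_j(S_{o(j)})\le v$. Call a state *consistent* if $o(j)\in L_j$ for all $j$ and each $S_i$ is a union of classes of $P_i$.

The initial state is consistent. In a consistent final state, each $P_i$ has at least two classes, so the algorithm succeeds by Lemma 2.

Suppose that $(i,j)$ with $i=o(j)$ is contracted in a consistent state. Consistency is lost only if an edge of $\delta(S_i)$ is picked. For $v=0$ this is impossible, as these edges have cost zero in scenario $j$. For $v>0$, each edge leaves at most two classes, so the probability is at most

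$$\sum_{A\text{ heavy}}\ \sum_{e\in\delta(A)\cap\delta(S_i)}\frac{(c_j)_e}{c_j(A)}\le\frac{2c_j(S_i)}{\rho v}\le\frac2\rho.$$

In a consistent state with first critical pair $(i,j)$, exactly one of the following cases applies.

- If $L_j=\{i\}$, the iteration is forced. It preserves consistency with probability at least $1-2/\rho\ge e^{-4/\rho}$.
- If $|L_j|\ge2$ and $o(j)=i$, an acceptance is needed. It occurs and preserves consistency with probability at least $1/(2km)$.
- If $|L_j|\ge2$ and $o(j)\ne i$, a rejection is needed. It occurs with probability $1-1/(km)$ and preserves consistency.

By backward induction over the finite tree of runs, the probability of staying consistent is at least the minimum, over all consistent runs, of the product of these bounds. By Lemma 3, each such product is at least

$$\Big(1-\frac1{km}\Big)^{km}\,(2km)^{-48\sqrt{km}\ln n}\,e^{-64m\ln n/\rho}.$$

The first factor is at least $1/4$, which gives the result. □

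## 5 Approximation Complexity

It remains to remove the target value $v$ and to compare the resulting algorithms with the lower bounds.

**Theorem 4** *Consider (M³) for the minimum cut problem with nonnegative costs and $2\le k\le m$.*

*(a) For every $\alpha\ge8$, a randomized algorithm achieves ratio $\alpha$ with probability at least $2/3$ in time $O^*\big(n^{O(\sqrt{km}\log m+m/\alpha)}\big)$.*

*(b) A deterministic algorithm achieves ratio $n^2$ in time $O^*\big(n^{O(\sqrt{km}\log m)}\big)$.*

*Proof* (a) If $\mathrm{opt}>0$, then $\mathrm{opt}$ is a sum of at most $n^2$ edge costs. The largest of them, say $\theta$, satisfies $\theta\le\mathrm{opt}\le n^2\theta$. Consider the target values $0$ and $2^a(c_j)_e$, for all $j$ and $e$ and all integers $0\le a\le\lceil2\log_2n\rceil$. One of these values $v$ satisfies $\mathrm{opt}\le v\le2\,\mathrm{opt}$.

For each target value, run Algorithm 1 with $\rho=\alpha/2$ independently $\lceil2/\pi\rceil$ times, where $\pi$ is the bound of Theorem 3. Return the best solution found, or arbitrary cuts if all runs fail. The error probability is at most $e^{-2}$. Since $k\le\sqrt{km}$, the time $O^*(n^k)$ per run fits within the stated bound.

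(b) We first find a solution of value zero whenever one exists. For $v=0$, the proof of Theorem 3 only needs each heavy class to pick an edge of positive cost, and this can be done deterministically. Only the coin flips in line 4 remain.

A run has at most $km$ flips. By Lemma 3, at most $Y:=48\sqrt{km}\ln n$ of them are acceptances. Hence there are at most $(km+1)^Y$ runs, and we enumerate them all. If $\mathrm{opt}=0$, the run that accepts exactly when $i=o(j)$ succeeds.

For general costs, let $\theta$ range over zero and all edge costs. Find the smallest $\theta$ for which setting all costs of at most $\theta$ to zero gives optimal value zero. The largest cost $(c_j)_e$ with $e\in\delta(S_{o(j)})$ has this property, so $\theta\le\mathrm{opt}$. Under the original costs, the solution found has value at most $n^2\theta$. □

**Corollary 4** *Let $k=k(m)$ be regular, and consider (M³) for the minimum cut problem with nonnegative costs and $n\le m^a$, where $a\ge1$ is fixed. In time*

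$$O^*\big(2^{O(\sqrt{km}\,\log^2m)}\big),$$

*ratio $8\sqrt{m/k}$ can be achieved with randomization, and ratio $n^2$ deterministically. Under ETH, no finite ratio can be achieved in time $O^*(2^{o(\sqrt{km})})$.*

*Proof* Combine Theorem 4 for $\alpha=8\sqrt{m/k}$ with Corollary 2. □

*Remark 1* Under ETH, the time bound of Corollary 4 cannot be attained with a ratio below 2 for any fixed $k\ge2$. Indeed, deciding whether a graph with $\nu$ nodes has a cut that is a matching then admits no $2^{o(\nu)}$ algorithm [8].

Choose a node $r$ of such a graph, let $W_1$ contain its other nodes, and add singletons $W_2,\dots,W_k$. Use the scenarios $D_i$ from Theorem 1, with cost 2 per edge. For each original node, add a scenario with cost 1 on its original incident edges and cost 2 on $F_2\cup\dots\cup F_k$. As in Theorem 1, a solution of value at most 1 has $S_i\subseteq W_i$ after renumbering, and $S_1$ must serve all node scenarios. Thus $\mathrm{opt}\le1$ if there is a matching cut, and $\mathrm{opt}\ge2$ otherwise. Here $n\le m=\nu+k$.

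*Remark 2* We do not determine the logarithmic factors in the exponent exactly, but under ETH some dependence on $n$ is necessary. The instances of Corollary 3 have $m=O(N)$ and $\log n=O(N)$. Hence, already for $k=2$, the exponent $\sqrt m\,\log m\,\log n$ of Theorem 4(b), written to base 2, cannot be lowered to $\sqrt m\,(\log m)^{O(1)}(\log n)^{1/2-\varepsilon}$ for any $\varepsilon>0$.
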